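# The Stability-Fidelity Frontier of Saliency Maps: Optimality of Gaussian Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian smoothing makes a saliency map less sensitive to the training data and less faithful to the gradient. Ye and Farnia (2025) quantified both effects by upper bounds for Smooth-Grad. We ask whether any other way of computing a map from a trained model can achieve a better trade-off. For stable learning algorithms with smooth predictors, the answer is essentially no. In every dimension and at every noise level, the worst-case stability error of Smooth-Grad is within a universal constant of the best achievable at the same fidelity. In high dimension the ratio tends to one, except possibly at a single crossover scale, and we find the optimal error with its leading constant. Under heavy smoothing, this error contains an additional square root of a logarithm that no method can remove. The lower bounds allow nonlinear and discontinuous methods with unlimited computation and access to the network's weights.

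## 1 INTRODUCTION

Saliency maps are often used to draw conclusions about the data on which a neural network was trained. Such conclusions should survive a small change of the training set. However, the input gradient, or Simple-Grad map (Simonyan et al., 2013), can change substantially under retraining (Arun et al., 2021).

Ye and Farnia (2025) studied this problem through algorithmic stability. For Smooth-Grad (Smilkov et al., 2017) with noise level $\sigma$, they proved a stability bound that decreases with $\sigma$. They also bounded its distance from Simple-Grad, the fidelity error, by $\Lambda\sigma\sqrt m$, where $m$ is the input dimension and $\Lambda$ bounds the smoothness of the network. Their experiments show the corresponding trade-off.

Two upper bounds for one method do not show that the trade-off is necessary. Gaussian noise perturbs all $m$ directions equally and ignores the model being explained. One might hope to do better by adapting the noise to the model, replacing the average by a robust statistic, or inspecting the weights. This leads to our question: *among all saliency methods with a given fidelity error, how stable can the best one be?*

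We answer it for learning algorithms whose prediction at each input changes by at most $\gamma$ in expectation when one training sample is replaced. The answer depends on the ratio $\eta=\gamma/(\Lambda\sigma^2)$. As $m\to\infty$, the smallest worst-case stability error at fidelity error $\Lambda\sigma\sqrt m$ is asymptotically as follows.

| Regime | Optimal stability error |
|---|---|
| $\eta\ge\sqrt{8m/\pi}$ | $2(2\pi m)^{1/4}\sqrt{\Lambda\gamma}-2\Lambda\sigma\sqrt m$ |
| $1\ll\eta\le\sqrt{8m/\pi}$ | $\sqrt{\pi/2}\;\gamma/\sigma$ |
| $1\ll\log(1/\eta)\ll m$ | $\sqrt{2\log(1/\eta)}\;\gamma/\sigma$ |
| $\log(1/\eta)\gg m$ | $\sqrt m\;\gamma/\sigma$ |

Smooth-Grad attains every row. Our contributions are:

- Lower bounds on the stability error of every saliency method in terms of its fidelity error.
- Upper bounds for Smooth-Grad that match them, including the leading constant.
- Optimality of Smooth-Grad up to a universal constant for all parameter values.
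- Extensions to a stronger notion of stable learning and to methods that read network weights.

## 2 RELATED WORK

**Stability under retraining.** The closest work is Ye and Farnia (2025), whose two error measures we use. Their analysis builds on Bousquet and Elisseeff (2002) and Hardt et al. (2016). Meyer et al. (2023) bound the change of gradient explanations under dataset shift. Lin et al. (2023) bound the change of removal-based attributions by the uniform distance between two models, and identify the most robust rules within axiomatic classes of linear summaries. These works give no lower bound for arbitrary methods at a prescribed fidelity.

**Impossibility results.** Anders et al. (2020) show that models agreeing on the data manifold can have very different gradients. Our lower bounds hold even when predictions are stable at every input. Caraker et al. (2026) show that feature rankings cannot be faithful, stable and complete under collinearity. We study numerical maps and the rate at which fidelity must be exchanged for stability.

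**Smoothing and approximation theory.** Upper bounds on the bias of Gaussian smoothing are standard in optimization (Nesterov and Spokoiny, 2017; Berahas et al., 2026). The lower bounds of Duchi et al. (2012) and Kornowski and Shamir (2022) concern regularity of the smoothed gradient in the input, whereas ours concern its dependence on the model. Our question is a nonlinear, high-dimensional relative of Stechkin's (1967) problem of approximating differentiation by bounded operators. The proof of Theorem 2 borrows the idea of averaging the derivative of a nonlinear map from Lindenstrauss (1964) and Johnson and Lindenstrauss (1984).

## 3 PRELIMINARIES

### 3.1 Models and Learning Algorithms

A model is a function $f:\mathbb R^m\to\mathbb R$, the logit of the class being explained. Let $\mathcal F$ be the set of $\Lambda$-smooth models, meaning those with $\Lambda$-Lipschitz gradient. This is the property of networks on which the fidelity bound of Ye and Farnia rests.

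A learning algorithm $A$ maps a training set $S$ and an independent random seed to a model $f_S\in\mathcal F$, with $\mathbb E_{S,A}\|\nabla f_S(0)\|<\infty$. We call it **$\gamma$-stable** if, whenever $S$ and $S'$ differ in one sample,

$$\sup_x\ \mathbb E_A|f_S(x)-f_{S'}(x)|\le\gamma. \tag{1}$$

As in Hardt et al. (2016), the supremum is outside the expectation, and the two runs share their seed.

### 3.2 Saliency Methods and Their Errors

A saliency method is any measurable map $(f,x)\mapsto\operatorname{Sal}_f(x)\in\mathbb R^m$. Simple-Grad is $\nabla f(x)$, and Smooth-Grad is $\mathbb E\nabla f(x+\sigma Z)$ with $Z\sim N(0,I)$. For a data distribution $D$, the reference map is $\operatorname{Ref}(x)=\mathbb E_{S\sim D^n,A}\operatorname{Sal}_{f_S}(x)$.

We take the errors of Ye and Farnia in the worst case over $\gamma$-stable algorithms:

$$\epsilon_{\rm fidelity}(\operatorname{Sal})=\sup_{f\in\mathcal F,\,x}\|\operatorname{Sal}_f(x)-\nabla f(x)\|,$$

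$$\epsilon_{\rm stability}(\operatorname{Sal})=\sup_{A,S,S',x}\mathbb E_A\Big[\|\operatorname{Sal}_{f_S}(x)-\operatorname{Ref}(x)\|-\|\operatorname{Sal}_{f_{S'}}(x)-\operatorname{Ref}(x)\|\Big].$$

Here $S,S'$ differ in one sample. Our results hold for every $D$ and $n$.

The last expectation is at most $\mathbb E_A\|\operatorname{Sal}_{f_S}(x)-\operatorname{Sal}_{f_{S'}}(x)\|$. We prove upper bounds for this larger quantity and lower bounds for the smaller one, so the results hold under either definition.

### 3.3 Notations

Smooth-Grad has fidelity error at most $\Lambda\sigma\,\mathbb E\|Z\|\le\Lambda\sigma\sqrt m$. Let $\operatorname{SG}(\sigma)$ be its stability error, and define the **frontier**

$$\operatorname{Opt}(\sigma)=\inf\big\{\epsilon_{\rm stability}(\operatorname{Sal}):\ \epsilon_{\rm fidelity}(\operatorname{Sal})\le\Lambda\sigma\sqrt m\big\}.$$

Thus $\operatorname{Opt}(\sigma)\le\operatorname{SG}(\sigma)$. We write $\eta=\gamma/(\Lambda\sigma^2)$ and $\kappa=\mathbb E|Z_1|=\sqrt{2/\pi}$. The relation $a\sim b$ means $a/b\to1$. When several parameters tend to limits, they may do so at any relative rates.

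## 4 THE STABILITY-FIDELITY FRONTIER

### 4.1 Light Smoothing

**Theorem 1.** *As $m\to\infty$ and $\eta\to\infty$, we have $\operatorname{Opt}(\sigma)\sim\operatorname{SG}(\sigma)\sim\Psi$, where*

$$\Psi=\begin{cases}\sqrt{\pi/2}\;\gamma/\sigma,&\eta\le\sqrt{8m/\pi},\\[2pt] 2(2\pi m)^{1/4}\sqrt{\Lambda\gamma}-2\Lambda\sigma\sqrt m,&\eta\ge\sqrt{8m/\pi}.\end{cases}$$

*Proof.* See Appendix A.2.

The case $\sigma=0$ is included. It shows that the worst-case stability error of Simple-Grad is asymptotically $2(2\pi m)^{1/4}\sqrt{\Lambda\gamma}$. Each unit of fidelity error then removes two units of stability error, until the latter has been halved. From there to the end of this regime, the product of the two errors is $\sqrt{\pi m/2}\,\Lambda\gamma$. In particular, no method can remove the factor $\sqrt m$ from the trade-off.

### 4.2 Heavy Smoothing

If the fidelity budget is fixed and $\gamma$ decreases with the sample size, then $\eta\to0$ and the frontier changes form.

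**Theorem 2.** *As $m\to\infty$ and $\eta\to0$,*

$$\operatorname{Opt}(\sigma)\sim\operatorname{SG}(\sigma)\sim\frac\gamma\sigma\sqrt{m\,(1-\eta^{2/m})}.$$

*Proof.* See Appendices A.3 and A.4.

This gives the last two rows of the table. For example, suppose $\gamma$ is of order $1/n$, with $\Lambda$ and $\sigma$ fixed. For $1\ll\log n\ll m$, the best stability guarantee for a faithful map is then of order $\sqrt{\log n}/n$. Explanations cannot inherit the full stability rate of the predictions.

The logarithm comes from perturbations that change the model only on a small, randomly placed cap of a sphere around the test point. It is tempting to discard such changes as outliers. The proof shows that this cannot work. We write a linear function as a sum of cap perturbations and a negligible remainder, and a faithful method must respond to the sum. The divergence theorem converts this into a response to the individual perturbations, even for a nonlinear method.

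### 4.3 All Noise Levels and Other Settings

When $\eta$ is of constant order or $m$ is bounded, we determine the frontier only up to a constant.

**Corollary 3.** *There is a universal constant $C$ such that $\operatorname{SG}(\sigma)\le C\operatorname{Opt}(\sigma)$ for all $m,\Lambda,\gamma,\sigma$.*

Analyses that control the distance between weight vectors often bound the change of all predictions simultaneously. Under this stronger assumption the logarithm disappears, but the trade-off remains.

**Proposition 4.** *Replace (1) by $\mathbb E_A\sup_x|f_S(x)-f_{S'}(x)|\le\gamma$. Then for every $m$ and every $\eta\le4$,*

$$\frac12\cdot\frac\gamma\sigma\le\operatorname{Opt}(\sigma)\le\operatorname{SG}(\sigma)\le\sqrt{\frac2\pi}\cdot\frac\gamma\sigma.$$

Finally, knowing that the model is a neural network does not help.

**Proposition 5.** *Theorems 1 and 2 remain true if $\mathcal F$ is restricted to $\Lambda$-smooth networks $\langle w,x\rangle+\sum_ja_j\tanh(\langle w_j,x\rangle+b_j)$ of arbitrary finite width, and saliency methods may depend on the weights.*

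These three statements are proved in Appendix A.5.

## 5 CONCLUSION

The stability-fidelity trade-off constrains every saliency method, and Smooth-Grad lies asymptotically on its frontier under both light and heavy smoothing. The leading constant at the crossover $\eta\asymp1$ remains open.

Our lower bounds are worst-case statements. The hard learning algorithms are constructed for the proof, and the hard networks are smooth but may have large weights. A better method may therefore exist for a particular optimizer or a norm-constrained architecture, but its guarantee would have to use more than smoothness and stability of predictions.

## A Proofs

Rescaling inputs and outputs preserves $\eta$ and all the statements. We therefore set $\Lambda=1$, and may give a nonzero $\sigma$ any convenient value. For upper bounds, we translate the test point to $0$ and write $G_\sigma h=\mathbb E\nabla h(\sigma Z)$, where $h=f_S-f_{S'}$ is 2-smooth. Stein's lemma gives $G_\sigma h=\mathbb E[Zh(\sigma Z)]/\sigma$.

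### A.1 Two Lemmas for the Lower Bounds

A **test** in dimension $d$ consists of a random pair $(F,v)$ and a finite measure $\Pi$ on triples $(f,g,u)$. Here $v,u$ are unit vectors, and $F,f,g$ are 1-smooth functions on $\mathbb R^d$ whose gradients at $0$ are uniformly bounded. We require that every bounded measurable map $T$ from these functions to $\mathbb R^d$ satisfy

$$\mathbb E\langle T(F),v\rangle=\int\langle T(f)-T(g),u\rangle\,d\Pi. \tag{2}$$

The **signal** of the test is $R=\mathbb E\langle\nabla F(0),v\rangle$, and its **mass** $W$ is the total mass of $\Pi$. It has **cost** $Q$ if $\int|f(x)-g(x)|\,d\Pi\le Q$ for all $x$.

**Lemma A.1.** *Suppose such a test exists and $kd\le m$. Every method with fidelity error at most $\varepsilon\sqrt k$ satisfies*

$$\epsilon_{\rm stability}\ge(R-\varepsilon)\min\{1/W,\ \gamma/Q\}.$$

*Proof.* Choose $k$ disjoint blocks of $d$ coordinates, and place an independent copy $(F_b,v_b)$ of $(F,v)$ on each block $b$. Let $\Pi_b$ be the measure $\Pi$ on block $b$, with the independent random function $\sum_{b'\ne b}F_{b'}$ added to both $f$ and $g$. Then $\sum_b\Pi_b$ has mass $kW$ and cost $kQ$.

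Call $T$ *faithful* if $\|T(f)-\nabla f(0)\|\le\varepsilon\sqrt k$ for all $f$. Apply (2) in each block, conditionally on the others. Since $\|\sum_bv_b\|=\sqrt k$, every faithful $T$ satisfies

$$\sum_b\int\langle T(f)-T(g),u\rangle\,d\Pi_b=\mathbb E\Big\langle T\Big(\sum_bF_b\Big),\sum_bv_b\Big\rangle\ge k(R-\varepsilon).$$

Let $\lambda=\min\{1/W,\gamma/Q\}$. Complete $(\lambda/k)\sum_b\Pi_b$ to a probability measure by adding mass at $(0,0,e_1)$. Then replace $(f,g,u)$ by $(g,f,-u)$ with probability $1/2$. The resulting random triple has $\mathbb Eu=0$ and $\sup_x\mathbb E|f(x)-g(x)|\le\gamma$, and

$$\mathbb E\langle T(f)-T(g),u\rangle\ge\lambda(R-\varepsilon)\quad\text{for every faithful }T. \tag{3}$$

It remains to account for the reference map. For $w\in\mathbb R^m$, put $T_w(f)=\operatorname{Sal}_{f+\langle w,\cdot\rangle}(0)-w$. Each $T_w$ is faithful, so on our functions it is bounded by a constant $B$ independent of $w$.

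Fix $K>0$. Draw $w$ uniformly from a ball so large that translation by a vector of length $K$ changes its law by at most $1/K$ in total variation. Averaging (3) over $w$ shows that some fixed $w$ satisfies

$$\mathbb E\langle T_{w+Ku}(f)-T_{w+Ku}(g),u\rangle\ge\lambda(R-\varepsilon)-4B/K.$$

Define an algorithm with seed $(f,g,u)$. It outputs $f+\langle w+Ku,\cdot\rangle$ if the first training label is $1$, and $g+\langle w+Ku,\cdot\rangle$ otherwise. This algorithm is $\gamma$-stable. Since $\mathbb Eu=0$, we have $\operatorname{Ref}(0)=w+r$ with $\|r\|\le B$. When the first label is $1$, the distance from its map at $0$ to the reference is

$$\|Ku+T_{w+Ku}(f)-r\|=K+\langle T_{w+Ku}(f)-r,u\rangle+O(B^2/K).$$

The same formula holds with $g$ after that label is changed. Subtract, take expectations and let $K\to\infty$. ∎

The next lemma provides models whose gradient at the origin decays almost as fast as smoothness permits. From now on $\delta\in(0,1/10)$ is fixed, and $C_\delta$ denotes constants depending only on $\delta$.

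**Lemma A.2.** *There is a function $\Phi$ on the cone $\{(z,\rho):|z|\le(1+\delta)\rho\}$, smooth with bounded derivatives of each order, such that:*

1. *$\Phi=0$ for $\rho\ge\rho_1=\rho_1(\delta)$, and $\Phi=R_0z$ near the origin, where $R_0\ge2-5\delta$.*
2. *$\Phi(0,\rho)=0$ and $0\le\rho\,\Phi_z(0,\rho)\le1$.*
3. *For every $d$ and every $v\in\mathbb R^d$ with $\|v\|\le1$, the function $x\mapsto\Phi(\langle v,x\rangle,\|x\|)$ is $(1-\delta/2)$-smooth.*

*Proof.* Take a smooth, even, 1-Lipschitz function $\psi$ that is constant near $0$, with $\psi(0)\ge2-\delta$ and $0\le\psi(t)\le(2-|t|)_+$. Consider d'Alembert's solution of the wave equation,

$$I(z,r)=\frac12\int_{r-z}^{r+z}\psi(t)\,dt.$$

It is smooth and even in $r$, so $P(z,y)=I(z,\|y\|)$ is smooth on $\mathbb R\times\mathbb R^d$. With $r=\|y\|$, the eigenvalues of its Hessian are among

$$\psi'(r+z),\qquad-\psi'(r-z),\qquad\frac{\psi(z+r)-\psi(z-r)}{2r}.$$

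Hence $P$ is 1-smooth. Also $|P|\le2$ and $\|\nabla P\|\le2$.

Let $\chi(\rho)=\chi_0(\rho/\rho_1)$, where $\chi_0$ is a fixed smooth cutoff with values in $[0,1]$, equal to $1$ near $0$ and to $0$ on $[1,\infty)$. For $\rho_1$ large enough, independently of $d$, the function $\chi(\|\cdot\|)P$ is $(1+\delta/2)$-smooth. Set

$$\Phi(z,\rho)=(1-\delta)\,\chi(\rho)\,I\Big((1-\delta)z,\sqrt{\rho^2-(1-\delta)^2z^2}\Big).$$

The square root is smooth on the cone away from the origin. Near the origin, $\Phi=(1-\delta)^2\psi(0)z$. This gives the regularity and property 1.

Property 2 follows from $\Phi_z(0,\rho)=(1-\delta)^2\chi(\rho)\psi(\rho)$ and $\rho(2-\rho)\le1$.

For property 3, extend $(1-\delta)v$ to a unit vector of $\mathbb R^{d+1}$ and use it as the $z$-axis. The function in question is then the restriction of $(1-\delta)\chi(\|\cdot\|)P$ to $\mathbb R^d$. ∎

### A.2 Proof of Theorem 1

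Put $\varepsilon=\sigma\sqrt m$, $\Gamma=\gamma\sqrt m/\kappa$ and $\ell=\max\{\varepsilon,\sqrt{\Gamma/2}\}$. Checking the two cases gives

$$\Psi=\Gamma/\ell+2(\ell-\varepsilon)=(2\ell-\varepsilon)\,\Gamma/\ell^2.$$

**Upper bound.** We first show that for every 2-smooth $h$ and every $t>0$,

$$\|G_th\|\le\frac{\mathbb E|h(tZ)|}{\kappa t}+3t. \tag{4}$$

Rotate so that $G_th=ae_1$ with $a\ge0$, and write $Z=(Z_1,Y)$. By Taylor's theorem, $\frac12[h(tZ_1,tY)-h(-tZ_1,tY)]$ differs from $tZ_1\,\partial_1h(0,tY)$ by at most $t^2Z_1^2$. Smoothness also gives $\mathbb E\,\partial_1h(0,tY)\ge a-2\kappa t$. By symmetry and independence,

$$\mathbb E|h(tZ)|\ge\kappa t(a-2\kappa t)-t^2.$$

This proves (4), because $2\kappa+1/\kappa<3$.

Take $t=\ell/\sqrt m\ge\sigma$. Then $\|G_\sigma h-G_th\|\le2(t-\sigma)\sqrt m=2(\ell-\varepsilon)$. By (1) and Fubini's theorem, $\mathbb E_A\mathbb E|h(tZ)|\le\gamma$. Since $\Psi\ge\Gamma/\ell=\gamma/(\kappa t)$, we obtain

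$$\operatorname{SG}(\sigma)\le\Psi+3t\le\big(1+3/\eta+2/\sqrt m\big)\Psi. \tag{5}$$

**Lower bound.** Let $v$ be uniform on the unit sphere of $\mathbb R^m$, and put

$$F=f_v,\qquad f_v(x)=\ell^2\,\Phi\big(\langle v,x\rangle/\ell,\ \|x\|/\ell\big).$$

Let $\Pi$ be one half of the law of $(f_v,f_{-v},v)$. The symmetry $v\mapsto-v$ gives (2). The signal is $\ell R_0$ and the mass is $1/2$.

By Lemma A.2, $|\Phi(z,\rho)|\le|z|/\rho+C_\delta z^2$, and $\Phi$ vanishes for $\rho\ge\rho_1$. The test therefore has cost

$$Q=\ell^2\big(\mathbb E|v_1|+C_\delta/m\big)\sim\ell^2\kappa/\sqrt m.$$

Note that $\Gamma/\ell^2\le2$ and $\ell R_0-\varepsilon\ge(1-5\delta)(2\ell-\varepsilon)$. Lemma A.1 with $k=1$ now gives $\operatorname{Opt}(\sigma)\ge(1-5\delta-o(1))\Psi$. Letting $\delta\to0$ proves the theorem.

Fixing $\delta=1/20$ instead and using $\mathbb E|v_1|\le m^{-1/2}$ gives a universal $c_0>0$ such that, for all parameters,

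$$\operatorname{Opt}(\sigma)\ge c_0\Psi. \tag{6}$$

∎

### A.3 Proof of Theorem 2: Upper Bound

The argument is a variant of the level-one inequality (Talagrand, 1996), with smoothness in place of boundedness. Scale so that $\sigma=1$, and hence $\gamma=\eta$. Put $L=\log(1/\eta)$ and $p=\eta/L^2$, and define $c\in(0,1)$ by $(1-c^2)^{(m-1)/2}=p$.

Let $\mathcal E=\{|Z_1|>c\|Z\|\}$. The variable $1-Z_1^2/\|Z\|^2$ has density proportional to $t^{(m-3)/2}(1-t)^{-1/2}$. The second factor is increasing, so the distribution function is at most $t^{(m-1)/2}$. Thus $\mathbb P(\mathcal E)\le p$.

Fix $h$ and rotate so that $G_1h=ae_1$ with $a\ge0$. The variable $X=\partial_1h(Z)-a$ is a centered 2-Lipschitz function of $Z$. Gaussian concentration therefore gives $\|X\|_{L^q}\le C\sqrt q$ for $q\ge1$.

Let $Z'$ be $Z$ with its first coordinate negated. Then $\frac12[h(Z)-h(Z')]$ differs from $Z_1(a+X)$ by at most $2Z_1^2$. We split Stein's identity $a=\mathbb E[Z_1h(Z)]$ according to $\mathcal E$, and symmetrize on $\mathcal E$:

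$$a\le c\,\mathbb E\big[\|Z\|\,|h(Z)|\big]+\mathbb E\big[Z_1^2\,(a+|X|+2|Z_1|)\,\mathbf 1_{\mathcal E}\big].$$

By Hölder's inequality with exponent $q=\log(1/p)\le3L$, the last term is at most

$$Cp\,(aq+q^{3/2})\le C'\big(a\eta/L+\eta/\sqrt L\big).$$

Hence, uniformly in $h$,

$$(1-o(1))\|G_1h\|\le c\,\mathbb E\big[\|Z\|\,|h(Z)|\big]+o(\eta).$$

The right side does not depend on the rotation. Taking $\mathbb E_A$ and using (1) gives $\operatorname{SG}(1)\le(1+o(1))(c\sqrt m+o(1))\gamma$.

Finally, $q/(m-1)\sim L/m$, so concavity of $1-e^{-t}$ gives $c^2\sim1-e^{-2L/m}$. Since $c\sqrt m\to\infty$, the upper bound follows. ∎

### A.4 Proof of Theorem 2: Lower Bound

**Step 1: parameters.** Again let $L=\log(1/\eta)$. Take $d=m$ if $L\ge m^{1/3}$ and $d=\lceil L^2\rceil$ otherwise, and let $k=\lfloor m/d\rfloor$. Then

$$d\to\infty,\qquad\log d=o(L),\qquad kd\sim m,\qquad d(1-e^{-2L/d})\sim m(1-e^{-2L/m}). \tag{7}$$

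Scale so that $\sigma^2=k/m\sim1/d$. The fidelity budget is then $\sqrt k$, and $\gamma\le e^{-L}$. Define

$$L'=\min\{(1-\delta)L,\ d^2\},\qquad c=\sqrt{1-e^{-2L'/d}}.$$

We have $c\sqrt d\to\infty$ and, for large $d$, $c^2\ge(1-\delta)(1-e^{-2L/d})$. All inequalities below are for sufficiently large $d$ and $L$.

**Step 2: a smooth partition into caps.** Let $\omega(t)=1/(1+e^{-d^4(t-c)})$. For a unit vector $\theta\in\mathbb R^d$ and a uniform unit vector $u$, define $\mu$ and $c'\le1$ by

$$\mu=\mathbb E\,\omega(\langle u,\theta\rangle),\qquad\mathbb E\big[\omega(\langle u,\theta\rangle)\,u\big]=\mu c'\theta.$$

By rotation invariance these numbers are well defined and independent of $\theta$. The density of $\langle u,\theta\rangle$ is at least $\frac12(1-t^2)^{(d-3)/2}$, so

$$\mu\ge\frac14\int_c^1t(1-t^2)^{(d-3)/2}\,dt\ge\frac{e^{-L'}}{4d}.$$

Since $\omega(t)\le e^{-d^3}$ for $t\le c-1/d$,

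$$c'\ge c-1/d-2e^{-d^3}/\mu\ge c-2/d\ge d^{-1/2}.$$

Draw $M=\lceil d^2/\mu\rceil$ independent uniform unit vectors $u_i$. Put $\omega_i=\omega(\langle u_i,\theta\rangle)$ and $\pi_i(\theta)=\omega_i/\sum_j\omega_j$. For each $\theta$, we claim that

$$\mathbb E\Big\|\sum_i\pi_i(\theta)u_i-c'\theta\Big\|\le\frac{12}d. \tag{8}$$

Indeed, $\sum_i\omega_i(u_i-c'\theta)$ is a sum of independent centered vectors and has second moment at most $4M\mu$. By Chebyshev's inequality, $\sum_j\omega_j<M\mu/2$ with probability at most $4/(M\mu)$. The norm in (8) is always at most $2$, so its mean is at most $4/\sqrt{M\mu}+8/(M\mu)\le12/d$.

**Step 3: decomposing linear functions.** Let $\zeta(\rho)=\zeta_0(d\rho)$, where $\zeta_0$ is a fixed smooth function with values in $[0,1]$, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Define $N=M+d$ vectors $b_i$ and functions $s_i$ by

$$b_i=u_i/c',\qquad s_i(x)=\zeta(\|x\|)\,\|x\|\,\pi_i(x/\|x\|)\qquad(i\le M),$$

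$$b_{M+j}=e_j,\qquad s_{M+j}(x)=\Big\langle e_j,\ x-\sum_{i\le M}s_i(x)b_i\Big\rangle\qquad(j\le d).$$

Then $\sum_{i\le N}s_i(x)b_i=x$ exactly. Moreover, uniformly for $\rho=\|x\|\le\rho_1$,

$$\mathbb E\sum_{i\le N}\|b_i\|\,|s_i(x)|\le\frac{\rho+o(1)}{c'}. \tag{9}$$

To see this, note that the first $M$ terms sum to at most $\rho/c'$. If $\rho\ge2/d$, the last $d$ terms contribute at most $12\rho/(c'\sqrt d)$, by (8) and Cauchy–Schwarz. If $\rho<2/d$, they contribute at most $2\rho\sqrt d/c'\le4/(c'\sqrt d)$.

**Step 4: the models.** Let $\tau=d^{-11}$, and define $U:\mathbb R^d\to\mathbb R^N$ by $(Uv)_i=\langle b_i,v\rangle$. For $a=Uv+\xi$ with $\|v\|\le1$ and $\|\xi\|_\infty\le2\tau$, put

$$f_a(x)=\Phi\Big(\sum_ia_is_i(x),\ \|x\|\Big)=\Phi\big(\langle v,x\rangle+\Delta(x),\ \|x\|\big),\qquad\Delta=\sum_i\xi_is_i.$$

We check that these models are well defined and smooth, for every choice of the $u_i$. The inequalities $|\omega'|\le d^4\omega$ and $|\omega''|\le d^8\omega$ give $\|\nabla\pi_i\|\le2d^4\pi_i$ and $\|\nabla^2\pi_i\|\le6d^8\pi_i$. Since $\sum_i\pi_i=1$, it follows that

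$$\sum_{i\le M}\big(\|\nabla s_i(x)\|+\|\nabla^2s_i(x)\|\big)\le Cd^9,$$

regardless of the size of $M$.

The function $\Delta$ is a linear function of slope at most $2\tau\sqrt d$, plus a combination of $s_1,\dots,s_M$ with coefficients of size at most $4\tau d$. Therefore $\|\nabla\Delta\|,\|\nabla^2\Delta\|\le C/d$ and $|\Delta(x)|\le C\|x\|/d$. In particular, the arguments of $\Phi$ stay in its cone.

The derivatives of $\Phi$ are bounded, and $\Phi_\rho$ vanishes near the origin. By the chain rule, inserting $\Delta$ changes the Hessian by at most $C_\delta/d$ in operator norm. Lemma A.2 then shows that $f_a$ is $(1-\delta/4)$-smooth.

**Step 5: the test.** Let $\xi,\xi'$ be independent and uniform on $[-\tau,\tau]^N$. Let $v$ be independent and uniform on the unit sphere, and take $F=f_{Uv+\xi+\xi'}$. Since $\nabla f_a(0)=R_0(a_{M+1},\dots,a_{M+d})$, the signal is $R_0$.

To construct $\Pi$, first condition on the $u_i$. Given $T$, extend $a\mapsto T(f_a)$ by zero to $\mathbb R^N$, and put

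$$H(a)=\mathbb E_{\xi,\xi'}\,T(f_{a+\xi+\xi'}).$$

One averaging makes this bounded function continuous. The second makes it continuously differentiable, with

$$\partial_iH(a)=\frac1{2\tau}\,\mathbb E\big[T(f_{a+\xi^{i,+}+\xi'})-T(f_{a+\xi^{i,-}+\xi'})\big],$$

where $\xi^{i,\pm}$ is $\xi$ with its $i$th coordinate set to $\pm\tau$. For $\bar v$ uniform in the unit ball, the divergence theorem gives

$$\mathbb E\langle H(Uv),v\rangle=\frac1d\,\mathbb E\big[\operatorname{div}(H\circ U)(\bar v)\big]=\frac1d\sum_{i\le N}\mathbb E\langle\partial_iH(U\bar v),b_i\rangle.$$

After averaging over the $u_i$, this is identity (2) for the measure

$$\Pi=\sum_{i\le N}\frac{\|b_i\|}{2\tau d}\ \operatorname{Law}\Big(f_{U\bar v+\xi^{i,+}+\xi'},\ f_{U\bar v+\xi^{i,-}+\xi'},\ \frac{b_i}{\|b_i\|}\Big).$$

Its mass is $W=(M/c'+d)/(2\tau d)\le d^{C}e^{L'}$.

**Step 6: the cost.** Fix $x$ and let $\rho=\|x\|$. All the models vanish at $x$ if $\rho\ge\rho_1$. Otherwise, by the mean value theorem, the two models in the $i$th term differ at $x$ by at most

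$$2\tau\,|s_i(x)|\,\Big(\Phi_z(0,\rho)+C_\delta\big(|\langle\bar v,x\rangle|+1/d\big)\Big).$$

The vector $\bar v$ is independent of the $u_i$, and $\mathbb E|\langle\bar v,x\rangle|\le\rho_1/\sqrt d$. By (9) and $\rho\,\Phi_z(0,\rho)\le1$, the test has cost

$$Q=\frac{1+o(1)}{c'd},$$

where we take the $o(1)$ term to be nonnegative.

By (7), $\gamma W\le d^Ce^{-\delta L}\le1/d\le Q$. Lemma A.1 with $\varepsilon=1$ therefore gives

$$\operatorname{Opt}(\sigma)\ge(R_0-1)\frac\gamma Q\ge(1-5\delta-o(1))\,\frac\gamma\sigma\,c\sqrt d.$$

Step 1 shows that $c^2d\ge(1-\delta-o(1))\,m(1-\eta^{2/m})$. Letting $\delta\to0$ completes the proof. ∎

### A.5 Proofs for Section 4.3

**Proof of Corollary 3.** In the upper bound of Appendix A.2, replace (4) by $\|G_th\|\le\mathbb E[\|Z\|\,|h(tZ)|]/t$. This gives $\operatorname{SG}(\sigma)\le\sqrt m\,\Psi$. Together with (5) and (6),

$$\frac{\operatorname{SG}(\sigma)}{\operatorname{Opt}(\sigma)}\le c_0^{-1}\min\{\sqrt m,\ 3+3/\eta\}.$$

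The ratio could thus tend to infinity only along a sequence with $m\to\infty$ and $\eta\to0$. On such a sequence it tends to $1$, by Theorem 2. ∎

**Proof of Proposition 4.** For every unit vector $u$, Stein's lemma gives $\langle G_\sigma h,u\rangle\le\kappa\sup|h|/\sigma$. This proves the upper bound.

For the lower bound we use the classical extremal function of the one-dimensional Landau–Stechkin problem. Let $d=1$, let $v$ be a uniform sign, and put

$$F=f_v,\qquad f_v(x)=v\int_0^x(2\sigma-|t|)_+\,dt.$$

Let $\Pi$ be one half of the law of $(f_v,f_{-v},v)$. This test has $R=2\sigma$, $W=1/2$ and $\int\sup|f-g|\,d\Pi=2\sigma^2$. With $Q=2\sigma^2$, the algorithm constructed in Lemma A.1 therefore satisfies the stronger stability condition. Taking $k=m$ and $\varepsilon=\sigma$ gives

$$\operatorname{Opt}(\sigma)\ge\sigma\min\{2,\eta/2\}=\frac{\gamma}{2\sigma}.\qquad∎$$

**Proof of Proposition 5.** The upper bounds are inherited. For the lower bounds, we first show that every $f\in C_c^\infty(\mathbb R^d)$ is a limit of tanh networks, uniformly on $\mathbb R^d$ together with its first two derivatives. We use the plane-wave method (cf. Ito, 1991).

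Fourier inversion in polar coordinates gives $f(x)=\mathbb E_uh_u(\langle u,x\rangle)$ for a uniform unit vector $u$. Here $h_u,h_u',h_u''$ vanish at infinity and depend continuously on $u$ in the uniform norm. As functions of $(u,t)$, they are therefore uniform limits of finite combinations of functions $\mathbf 1_E(u)\mathbf 1[t\ge t_0]$ with $E$ measurable. By the Glivenko–Cantelli theorem for half-spaces, empirical averages over $u$ converge to $f$, $\nabla f$ and $\nabla^2f$ uniformly in $x$.

Each $h_u$ can in turn be approximated in $C^2(\mathbb R)$ by a function $\tilde h\in C_c^\infty(\mathbb R)$. As $K\to\infty$, the integrals $\frac12\int\tilde h'(b)\tanh(K(t-b))\,db$ converge to $\tilde h$ in $C^2(\mathbb R)$. For fixed $K$, their Riemann sums converge to them in the same norm. This proves the approximation claim.

All functions in the tests of Appendices A.2 and A.4 belong to $C_c^\infty$ and are $(1-\delta/4)$-smooth. Fix such a test and $0<\alpha<\delta/4$. By separability, some countable list of networks contains an $\alpha$-approximation in $C^2$ to each of its functions. Replace each function by the first such network on the list.

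This replacement is measurable, so (2) continues to hold, including for maps $T$ that read weights. The signal changes by at most $\alpha$ and the cost by at most $2\alpha W$. The proof of Lemma A.1 only forms sums over blocks and adds linear functions, and both operations preserve the architecture. Letting $\alpha\to0$ gives the same lower bounds. ∎
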